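# The minimal penalty for (auto-)regression with a predictable design

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study penalized least squares in regression when the design may depend on the past errors. Baraud, Comte and Viennet proved an oracle inequality in this setting, on the event where the squared empirical and population norms agree up to a factor $1\pm\rho$. We determine the smallest penalty for which such an inequality holds, for every $\rho$ and every complexity of the collection of models. For their choice $\rho=1/2$ and one model per dimension, it is $\frac52 s^2D/n$, where $D$ is the dimension and $s^2$ the sub-Gaussian variance factor. In particular, Mallows' $C_p$ can fail on this event, already for a Gaussian autoregression of order two. The proof rests on a self-normalized martingale inequality in which the ridge parameter is replaced by an operator monotone function of the Gram matrix. These inequalities give the exact exponential rate in high dimension for every spectral normalization.

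**Mathematics Subject Classification.** 62G08, 60G42, 47A63.

**Keywords and phrases.** Model selection, minimal penalty, autoregression, self-normalized martingale, operator monotone function.

## 1. Introduction

Suppose that a function $f$ is to be recovered from observations

$$Y_i=f(\vec X_i)+\varepsilon_i,\qquad 1\le i\le n,\tag{1.1}$$

where the errors are sub-Gaussian with variance factor $s^2$ and $\vec X_i\in\mathbb R^k$ may depend on everything that happened before time $i$. The main example is the autoregression of order $k$, in which $Y_i=X_i$ and $\vec X_i=(X_{i-1},\dots,X_{i-k})$. One is given linear models $S_m$, with dimensions $D_m$ and weights $L_m$, and selects one of them by penalized least squares.

Baraud, Comte and Viennet [4] showed that the penalty $\vartheta s^2D_m(1+L_m)/n$ yields an oracle inequality, whatever the dependence of the design, on an event $\Omega_n$ where the squared empirical norm lies between $1/2$ and $3/2$ times its expectation. Their proof gives $\vartheta=304$. They note that $1/2$ can be replaced by any $\rho<1$, and they leave the calibration of the penalty to simulations. We ask the following question.

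*Once the norms agree up to a factor $1\pm\rho$, exactly how much penalty does the feedback from the errors to the design still require?*

Minimal penalties are known for fixed or independent designs: see Birgé and Massart [5], Arlot and Massart [2], and Massart and Rivoirard [11]. For Gaussian errors and a small collection, the threshold is $s^2D_m/n$, half of Mallows' penalty. For non-stationary data, Aubert, Lehéricy and Reynaud-Bouret [3] give sufficient penalties proportional to the dimension. To our knowledge, the minimal penalty on $\Omega_n$ has not been studied.

The question is one about self-normalized martingales. The basic tool there is the method of mixtures of de la Peña, Klass and Lai [7] and Abbasi-Yadkori, Pál and Szepesvári [1], which adds a fixed ridge to the Gram matrix. Whitehouse, Wu and Ramdas [14] give bounds involving the condition number, and Janz [9] controls the unregularized statistic by mixing over the ridge parameter. In the other direction, Lattimore [10] proved that the continuous time version of the bounds of [1] cannot be improved in general. Chen, Qian, Rakhlin and Zhivotovskiy [6] proved that, without a condition on the design, no nontrivial scale-invariant bound holds in dimension two or more. These results do not identify the constant that we need.

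We compute the minimal penalty for all $\rho$ and all weights. For $\rho=1/2$ and small collections, the best fixed ridge gives the constant $2.75$ (to two decimals), and the true constant is $5/2$. A fixed ridge is strictly suboptimal for every $\rho$ and every weight. The remedy is to regularize by an operator monotone function of the Gram matrix. We prove a duality theorem showing that this remedy is exact for any normalization by a function of the Gram matrix.

Section 2 sets up the procedure. Section 3 contains the results on model selection and Section 4 those on martingales. The upper bounds are proved in Section 5, the lower bounds in Section 6 and the duality theorem in Section 7.

## 2. The estimation procedure

We work under the following assumption.

**(H)** There is a filtration $(\mathcal F_i)$ such that $\vec X_i$ is $\mathcal F_{i-1}$-measurable, $\varepsilon_i$ is $\mathcal F_i$-measurable, and $\mathbb E[e^{y\varepsilon_i}\mid\mathcal F_{i-1}]\le e^{y^2s^2/2}$ for all real $y$.

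This is the property used in the proof of Lemma 7.1 of [4]. It holds for an autoregression with i.i.d. sub-Gaussian errors independent of the initial values.

Let $\mu$ be the average of the laws of the $\vec X_i$. Write $\|t\|$ for the norm of $\mathbb L_2(\mu)$ and $\|t\|_n^2=n^{-1}\sum_it^2(\vec X_i)$. The target is $f_A=f\mathbf 1_A\in\mathbb L_2(\mu)$, where $A$ is compact. Let $(S_m)_{m\in\mathcal M_n}$ be a finite collection of subspaces of $\mathbb L_2(\mu)$, of finite dimensions $D_m$, whose elements vanish outside $A$. Let $f_m$ be the orthogonal projection of $f_A$ onto $S_m$.

Let $\hat f_m$ minimize $\gamma_n(t)=n^{-1}\sum_i(Y_i-t(\vec X_i))^2$ over $S_m$. Given a deterministic penalty, the estimator is $\tilde f=\hat f_{\hat m}$, where $\hat m$ minimizes $\gamma_n(\hat f_m)+\mathrm{pen}(m)$. For weights $L_m\ge0$ we put $\Sigma_n=\sum_me^{-L_mD_m}$.

Finally, fix $\rho\in(0,1)$, set $a=1-\rho$, $b=1+\rho$, $\kappa=b/a$, and define

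$$\Omega_n=\Big\{a\|t\|^2\le\|t\|_n^2\le b\|t\|^2\ \text{ for all } t\in\bigcup_{m,m'}(S_m+S_{m'})\Big\}.$$

## 3. Main results

For $0\le\tau\le1$ and $0\le u<b$, let

$$h_\tau(u)=\Big(\frac{\tau}{b-u}+\frac{1-\tau}{b-a}\Big)^{-1},\qquad \varphi_\tau(u)=b-h_\tau(u),$$

and extend both functions to $u=b$ by continuity. For $L\ge0$, set

$$J(\theta,\tau)=\int_0^b\frac{du}{\theta u+(1-\theta)\varphi_\tau(u)},\qquad \Psi_\rho(L)=\inf_{0<\theta,\tau<1}\Big[J(\theta,\tau)+\frac{2L}{\theta}\Big].\tag{3.1}$$

Since $h_\tau(u)$ is a harmonic mean, $\varphi_\tau(u)$ lies between $a$ and $u$. Hence $\Psi_\rho\ge1+\ln\kappa$. The function $\Psi_\rho$ is concave, nondecreasing and continuous on $[0,\infty)$.

**Theorem 3.1.** *Assume* **(H)**. *Let $K>1$ and suppose that*

$$\mathrm{pen}(m)\ge Ks^2\,\Psi_\rho(L_m)\frac{D_m}{n}\quad\text{for all } m\in\mathcal M_n.$$

*Then, for a constant $C$ depending only on $K$ and $\rho$,*

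$$\mathbb E\big[\|f_A-\tilde f\|_n^2\mathbf 1_{\Omega_n}\big]\le C\Big(\inf_{m}\big[\|f_A-f_m\|^2+\mathrm{pen}(m)\big]+\frac{s^2\Sigma_n}{n}\Big).\tag{3.2}$$

**Theorem 3.2.** *Let $0\le K<1$ and $L\ge0$. There is a constant $C_0$ such that, for every large enough $D$, one can find*

- *a sample size $n$ with $D\le n\le C_0De^{LD}$;*
- *an autoregression of order two with standard Gaussian errors, deterministic initial values and a bounded function $f$ vanishing on a rectangle $A$;*
- *a collection made of $\{0\}$ and of $\lceil e^{LD}\rceil$ models of dimension $D$,*

*such that $\mathbb P(\Omega_n^c)\le n^{-2}$ and, for $\mathrm{pen}(m)=K\Psi_\rho(L)D_m/n$,*

$$\mathbb P\big(\{\|f_A-\tilde f\|_n^2\ge D/n\}\cap\Omega_n\big)\ge1/6 .$$

In Theorem 3.2, with $s=1$ and $L_m=L$, the right-hand side of (3.2) is at most $3C/n$ and the left-hand side is at least $D/(6n)$. So no constant $C$ works when $K<1$.

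**Corollary 3.3.** *We have*

$$\Psi_\rho(0)=1+\min_{\lambda>0}\,\big(1+(\kappa-1)\lambda\big)\frac{\lambda-1-\ln\lambda}{(\lambda-1)^2},\qquad \Psi_{1/2}(0)=\frac52,\tag{3.3}$$

*where the fraction equals $1/2$ at $\lambda=1$. Consider collections with at most one model per dimension, and $\mathrm{pen}(m)=cs^2D_m/n$.*

*(i) If $c>\Psi_\rho(0)$, then (3.2) holds under* **(H)** *with $\Sigma_n$ replaced by $1$ and $C=C(c,\rho)$.*

*(ii) If $0\le c<\Psi_\rho(0)$, there is a sequence of Gaussian autoregressions of order two, with $n\to\infty$, $\mathbb P(\Omega_n^c)\le n^{-2}$, $f_A=0$ and two models, one of them $\{0\}$, along which the left-hand side of (3.2) stays bounded away from zero.*

**Comments**

- Mallows' choice $c=2$ falls under (ii) when $\rho=1/2$. Numerically, $\Psi_\rho(0)$ crosses $2$ near $\rho=0.36$.
- The method of mixtures with a fixed scalar ridge corresponds to $\tau=0$ in (3.1). We shall see that $\partial_\tau J\to-\infty$ as $\tau\to0$, so this choice is never optimal.
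- Taking $\theta=0.68$ and $\tau\to0$ gives $\Psi_{1/2}(L)\le2.95(1+L)$. The constant $\vartheta$ of [4] can therefore be $3$, and it cannot be smaller than $5/2$.
- Let $\Psi_0(L)$ be the root $y\ge1$ of $y-1-\ln y=2L$, which is the Chernoff bound for a chi-square variable. Using $\varphi_\tau\le b$ on one side and $\tau\to0$ on the other, one gets $\Psi_0\le\Psi_\rho\le\kappa\Psi_0$. The fixed design threshold is thus recovered as $\rho\to0$.
- Theorem 3.2 is a worst-case statement. Its process depends on $D$ and is not stationary, and a particular process may tolerate a smaller penalty.

## 4. Exact bounds for self-normalized martingales

By a *design in $\mathbb R^D$* we mean a finite sequence of $\mathcal F_{i-1}$-measurable vectors $v_i\in\mathbb R^D$, $i\le n$, together with errors satisfying **(H)** with $s=1$. We set

$$Z_i=\sum_{j\le i}\varepsilon_jv_j,\qquad V_i=\sum_{j\le i}v_jv_j^\top .$$

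The design is *Gaussian* if the errors are i.i.d. standard Gaussian and each $v_i$ is a bounded Borel function of $\varepsilon_1,\dots,\varepsilon_{i-1}$.

Let $\preceq$ be the Loewner order on real symmetric matrices. Let $\mathcal L$ be the set of functions $\varphi:[0,b]\to[0,\infty)$ that are operator monotone: $0\preceq P\preceq Q\preceq bI$ implies $\varphi(P)\preceq\varphi(Q)$, in every dimension. Continuity is not required. In the next two theorems, $b$ may be any positive number.

**Theorem 4.1.** *Let $\varphi\in\mathcal L$ with $\varphi(0)>0$, and let $G(y)=\int_0^y du/(u+\varphi(u))$. For every design,*

$$\exp\Big(\tfrac12Z_i^\top\big(V_i+\varphi(V_i)\big)^{-1}Z_i-\tfrac12\operatorname{tr}G(V_i)\Big)\mathbf 1_{\{V_i\preceq bI\}}$$

*is a supermartingale starting from $1$.*

For constant $\varphi$, this is the log-determinant inequality of [1, 7]. Regularizers that increase with the Gram matrix are familiar in online optimization, where the matrix square root underlies the AdaGrad algorithm [8].

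The next result shows that, in high dimension, no other argument can improve on Theorem 4.1.

**Theorem 4.2.** *Let $\Gamma\subset[0,b]$ be a Borel set containing $b$, and let $r$ be a Borel function on $\Gamma$ with $\inf r>0$. Put $\mathcal L_r=\{\varphi\in\mathcal L:\varphi\le r\text{ on }\Gamma\}$ and*

$$\mathcal E_D=\sup\ \mathbb E\Big[\exp\Big(\tfrac12Z_n^\top\big(V_n+r(V_n)\big)^{-1}Z_n\Big)\mathbf 1_{\{\operatorname{sp}V_n\subset\Gamma\}}\Big],$$

*where the supremum is over all designs in $\mathbb R^D$ and $\operatorname{sp}$ denotes the spectrum. Then*

$$\sup_{D\ge1}\frac2D\ln\mathcal E_D=\lim_{D\to\infty}\frac2D\ln\mathcal E_D=\inf_{\varphi\in\mathcal L_r}\int_0^b\frac{du}{u+\varphi(u)} .$$

Least squares corresponds to $\Gamma=[a,b]$ and $r(u)$ proportional to $u$. In this case we solve the extremal problem explicitly.

**Proposition 4.3.** *Let $L\ge0$.*

*(i) Every design in $\mathbb R^D$ satisfies*

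$$\mathbb P\big(aI\preceq V_n\preceq bI,\ Z_n^\top V_n^{-1}Z_n>D\,\Psi_\rho(L)\big)\le e^{-LD}.$$

*(ii) Let $y<\Psi_\rho(L)$. There are $a'\in(a,b)$ and $N\ge1$ such that, for all large $D$, some Gaussian design in $\mathbb R^D$ with $n=(N+1)D$ satisfies $a'I\preceq V_n\preceq bI$ almost surely and*

$$\mathbb P\big(Z_n^\top V_n^{-1}Z_n>Dy\big)\ge\tfrac12e^{-LD}.$$

*Moreover, $\mathbb EV_n=b_DI$ with $b_D\to b$.*

## 5. Proof of the upper bounds

### 5.1. Proof of Theorem 4.1

We work on the event $\{V_i\preceq bI\}$, which belongs to $\mathcal F_{i-1}$ and is contained in $\{V_{i-1}\preceq bI\}$. For $0\le t\le1$, put

$$V(t)=V_{i-1}+tv_iv_i^\top,\qquad W_t=V(t)+\varphi(V_i).$$

These matrices are $\mathcal F_{i-1}$-measurable. For a positive definite $W$,

$$e^{z^\top W^{-1}z/2}=(2\pi)^{-D/2}\sqrt{\det W}\int_{\mathbb R^D} e^{y^\top z-y^\top Wy/2}\,dy .$$

Applying **(H)** under the integral gives

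$$\mathbb E\big[e^{Z_i^\top W_1^{-1}Z_i/2}\mid\mathcal F_{i-1}\big]\le\Big(\frac{\det W_1}{\det W_0}\Big)^{1/2}e^{Z_{i-1}^\top W_0^{-1}Z_{i-1}/2}.\tag{5.1}$$

Let $g(u)=1/(u+\varphi(u))$. By operator monotonicity, $W_t\succeq V(t)+\varphi(V(t))$, so $W_t^{-1}\preceq g(V(t))$. In particular $W_0^{-1}\preceq g(V_{i-1})$. Also,

$$\ln\frac{\det W_1}{\det W_0}=\int_0^1v_i^\top W_t^{-1}v_i\,dt\le\int_0^1v_i^\top g(V(t))v_i\,dt=\operatorname{tr}G(V_i)-\operatorname{tr}G(V_{i-1}).$$

To justify the last equality, note that it holds when $g$ is a polynomial and $G$ is its primitive. Both sides are integrals of $g$ against finite signed measures on $[0,b]$, so it holds for every bounded Borel $g$. Inserting the two bounds in (5.1) proves the theorem. □

### 5.2. Proof of Proposition 4.3 (i)

Let $0<\theta,\tau<1$. The function $\varphi_\tau$ has the form $c_0+c_1/(c_2-u)$ with $c_1>0$ and $c_2>b$. Since inversion reverses the Loewner order, it is operator monotone. Moreover $\varphi_\tau(0)>0$, and $\varphi_\tau(u)\le u$ on $[a,b]$.

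Apply Theorem 4.1 to $\varphi=(1-\theta)\varphi_\tau/\theta$. Then $u+\varphi(u)\le u/\theta$ on $[a,b]$ and $G(b)=\theta J(\theta,\tau)$. Therefore

$$\mathbb E\big[e^{\theta Z_n^\top V_n^{-1}Z_n/2}\,\mathbf 1_{\{aI\preceq V_n\preceq bI\}}\big]\le e^{\theta DJ(\theta,\tau)/2}.$$

Markov's inequality, applied along a minimizing sequence in (3.1), gives the result. □

### 5.3. Proof of Theorem 3.1

For $D,x\ge0$, let $\psi(D,x)=\inf_{\theta,\tau}[DJ(\theta,\tau)+2x/\theta]$, so that $\psi(D,LD)=D\Psi_\rho(L)$. Put $\eta=\sqrt K$.

**Claim 1.** *There is $C_1=C_1(K,\rho)$ such that $\psi(p+q)\le\eta\psi(p)+C_1|q|_1$ for all $p,q\in\mathbb R_+^2$.*

*Proof.* The function $\psi$ is nondecreasing and positively homogeneous, and $|p|_1\le\psi(p)\le c_\rho|p|_1$ for some $c_\rho$. It is upper semicontinuous as an infimum of linear functions, and lower semicontinuous by monotonicity and homogeneity. By uniform continuity on compact sets, there is $\delta>0$ such that $\psi(p+q)\le\eta\psi(p)$ whenever $|q|_1\le\delta|p|_1$. In the remaining case, $\psi(p+q)\le c_\rho(1+1/\delta)|q|_1$. □

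Fix $m$. For each $m'$, define on $\Omega_n$

$$\chi_{m'}^2=\sup\Big\{\frac1{ns^2}\Big(\sum_i\varepsilon_it(\vec X_i)\Big)^2:\ t\in S_m+S_{m'},\ \|t\|_n\le1\Big\}.$$

Take an orthonormal basis $(t_l)$ of $S_m+S_{m'}$ in $\mathbb L_2(\mu)$, and consider the design $v_i=n^{-1/2}(t_l(\vec X_i))_l$ with errors $\varepsilon_i/s$. On $\Omega_n$ we have $aI\preceq V_n\preceq bI$ and $\chi^2_{m'}=Z_n^\top V_n^{-1}Z_n$. By Proposition 4.3 (i), for $x\ge0$,

$$\mathbb P\big(\Omega_n\cap\{\chi_{m'}^2>\psi(D_{m'}+D_m,\ L_{m'}D_{m'}+x)\}\big)\le e^{-L_{m'}D_{m'}-x}.$$

By Claim 1 and integration in $x$, the variable

$$R_{m'}=\big(\chi^2_{m'}-\eta D_{m'}\Psi_\rho(L_{m'})-C_1D_m\big)_+\mathbf 1_{\Omega_n}$$

has expectation at most $C_1e^{-L_{m'}D_{m'}}$.

The rest follows the scheme of [4]. On $\Omega_n$, the definition of $\tilde f$ gives

$$\begin{aligned}\|f_A-\tilde f\|_n^2&\le\|f_A-f_m\|_n^2+\frac2n\sum_i\varepsilon_i(\tilde f-f_m)(\vec X_i)+\mathrm{pen}(m)-\mathrm{pen}(\hat m)\\&\le\|f_A-f_m\|_n^2+\frac1\eta\|\tilde f-f_m\|_n^2+\frac{\eta s^2}{n}\chi^2_{\hat m}+\mathrm{pen}(m)-\mathrm{pen}(\hat m).\end{aligned}$$

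With $\beta=\sqrt\eta$, we have $\|\tilde f-f_m\|_n^2\le\beta\|f_A-\tilde f\|_n^2+\frac{\beta}{\beta-1}\|f_A-f_m\|_n^2$. Using the lower bound on $\mathrm{pen}(\hat m)$, we obtain

$$\Big(1-\frac1\beta\Big)\|f_A-\tilde f\|_n^2\mathbf 1_{\Omega_n}\le\Big(1+\frac1{\beta(\beta-1)}\Big)\|f_A-f_m\|_n^2+\mathrm{pen}(m)+\frac{\eta s^2}{n}\Big(C_1D_m+\sum_{m'}R_{m'}\Big).$$

Take expectations, use $s^2D_m/n\le\mathrm{pen}(m)$, and minimize over $m$. □

## 6. Proof of the lower bounds

### 6.1. A key lemma

Our designs explore, at each stage, all directions orthogonal to the earlier increments of $Z$. The direction of the increment made at stage $j$ is thus explored during $j$ stages only. A last stage then raises the Gram matrix to any prescribed larger matrix.

For integers $N\ge1$ and $q\ge0$, put $d=N+q$, $u_j=jb/N$ and, in dimension $d$,

$$M=\operatorname{diag}(u_1,\dots,u_N,0,\dots,0),\qquad e=\sqrt{b/N}\,(1,\dots,1,0,\dots,0)^\top,$$

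with $q$ zeros in each.

**Lemma 6.1.** *Let $M\preceq B\preceq bI$ and $x\in\mathbb R^d$. For every $D>d$, there are a Gaussian design in $\mathbb R^D$ with $n=(N+1)D$, a random isometry $U:\mathbb R^d\to\mathbb R^D$ and a random vector $\zeta\in\mathbb R^d$ such that*

$$V_n=bI-U(bI-B)U^\top,\qquad Z_n=U\zeta .$$

*As $D\to\infty$, with probability at least $(1-o(1))\exp(-\frac D2x^\top(B-M)x)$,*

$$\big|D^{-1/2}\zeta-e-(B-M)x\big|\le(1+\sqrt b)D^{-1/4}.\tag{6.1}$$

*If $q=0$, then $\mathbb EV_n$ is a multiple of the identity.*

*Proof.* Group the errors in consecutive blocks $\xi_1,\dots,\xi_{N+1}\in\mathbb R^D$. Using the columns of a matrix $C_j$ as the design vectors of block $j$ adds $C_j\xi_j$ to $Z$ and $C_jC_j^\top$ to $V$.

Fix orthonormal vectors $U_{N+1},\dots,U_d$. For $j=1,\dots,N$, let $P_j$ be the projection onto the orthogonal complement of $U_1,\dots,U_{j-1},U_{N+1},\dots,U_d$, and set

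$$C_j=\sqrt{b/N}\,P_j,\qquad U_j=P_j\xi_j/|P_j\xi_j| .$$

Let $U$ have columns $U_1,\dots,U_d$. For $j\le N$, the vector $U_j$ is fixed by $P_1,\dots,P_j$ and annihilated by the later projections. Hence, after $N$ blocks, $V=bI-U(bI-M)U^\top$ and $Z=U\zeta_0$, where

$$\zeta_0=\sqrt{b/N}\,(|P_1\xi_1|,\dots,|P_N\xi_N|,0,\dots,0)^\top .$$

Take $C_{N+1}=U(B-M)^{1/2}U^\top$. This gives the stated $V_n$, and $\zeta=\zeta_0+(B-M)^{1/2}\xi$. Here $\xi=U^\top\xi_{N+1}$ is standard Gaussian in $\mathbb R^d$ and independent of $\zeta_0$.

The variable $|P_j\xi_j|^2$ is chi-square with $D-q-j+1$ degrees of freedom. So $|\zeta_0-\sqrt De|\le D^{1/4}$ with probability tending to one. For a centered ball $\mathcal B$, symmetry gives $\mathbb P(\xi\in z+\mathcal B)\ge e^{-|z|^2/2}\mathbb P(\xi\in\mathcal B)$. Taking the radius $D^{1/4}$ and $z=\sqrt D(B-M)^{1/2}x$ proves (6.1).

If $q=0$, then $U$ is the Gram–Schmidt orthonormalization of $\xi_1,\dots,\xi_N$. Its law is rotation invariant, which proves the last assertion. □

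### 6.2. Proof of Proposition 4.3 (ii)

In this section, integrals are taken in $u$ over $[0,b]$. We write $h=h_\tau$, $\varphi=\varphi_\tau$ and $w=1/(\theta u+(1-\theta)\varphi)$. Note that

$$\int\varphi w^2=\int w+\theta\int(\varphi-u)w^2 .\tag{6.2}$$

**Claim 2.** *For each $\ell\ge0$ there are $\tau\in(0,1)$ and $\theta\in[0,1)$, with $\theta=0$ if $\ell=0$, such that*

$$\int\frac{w^2h^2}{b-u}=\int\frac{w^2h^2}{b-a}=\int w^2h,\tag{6.3}$$

$$\theta^2\int(\varphi-u)w^2=2\ell,\qquad\int\varphi w^2\ge\Psi_\rho(\ell).\tag{6.4}$$

*Proof.* If $\ell>0$, minimize $J(\theta,\tau)+2\ell/\theta$ over $[0,1]^2$. This function is lower semicontinuous by Fatou's lemma, so the minimum is attained. The function is infinite when $\theta\in\{0,1\}$ or $\tau=1$. If $\ell=0$, fix $\theta=0$ and minimize $J(0,\cdot)$ over $[0,1]$; again $\tau=1$ is excluded.

For $\theta<1$ and $0<\tau<1$,

$$\partial_\theta J=\int(\varphi-u)w^2,\qquad\partial_\tau J=-(1-\theta)\int w^2h^2\Big(\frac1{b-u}-\frac1{b-a}\Big).$$

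As $\tau\to0$, the function $w$ stays bounded above and below, and $h\to b-a$ on $[0,b)$. Thus $J(\theta,\cdot)$ is continuous at $0$, and $\partial_\tau J\to-\infty$ by Fatou's lemma. This excludes $\tau=0$.

So $\partial_\tau J=0$ at the minimizer, which is the first equality in (6.3). Averaging its two sides with weights $\tau$ and $1-\tau$ gives the second.

If $\ell>0$, stationarity in $\theta$ gives the first part of (6.4), and (6.2) gives $\int\varphi w^2=J+2\ell/\theta=\Psi_\rho(\ell)$. If $\ell=0$, then $\int\varphi w^2=J(0,\tau)=\lim_{\theta\to0}J(\theta,\tau)\ge\Psi_\rho(0)$. □

Take $\ell=0$ if $L=0$. Otherwise take $\ell\in(0,L)$ with $\Psi_\rho(\ell)>y$. With the parameters of Claim 2, define

$$z=wh\Big/\Big(\int w^2h\Big)^{1/2}.$$

This function is smooth on $[0,b]$ and vanishes at $b$. By (6.3),

$$\int z^2=b-a,\qquad\int\frac{z^2}{b-u}=1,\qquad\Big(\int zw\Big)^2=\int hw^2.\tag{6.5}$$

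We use Lemma 6.1 with $q=0$. For a continuous function $F$, write $[F]=\sqrt{b/N}\,(F(u_j))_{j\le N}$, so that $e=[1]$. For $0<t<1$, put

$$B=bI-t[z][z]^\top,\qquad x=\theta[w],\qquad\bar\zeta=e+(B-M)x .$$

By (6.5) and the convergence of Riemann sums, for large $N$,

$$a':=b-t|[z]|^2\in(a,b),\qquad t\sum_{j<N}\frac{[z]_j^2}{b-u_j}\le1 .$$

Since $[z]_N=0$, the Cauchy–Schwarz inequality gives $t[z][z]^\top\preceq bI-M$. Hence $M\preceq B$ and $a'I\preceq B\preceq bI$.

Let $N\to\infty$ and then $t\to1$. By (6.5), $[w]^\top B[w]\to\int(b-h)w^2=\int\varphi w^2$. Also $[w]^\top M[w]\to\int uw^2$. So (6.4) gives $x^\top(B-M)x\to2\ell$, and (6.2) gives

$$\bar\zeta^\top B^{-1}\bar\zeta\ \ge\ 2[w]^\top\bar\zeta-[w]^\top B[w]\ \longrightarrow\ 2\int w+2\theta\int(\varphi-u)w^2-\int\varphi w^2=\int\varphi w^2>y .$$

We can therefore fix $t$ and $N$ such that $\bar\zeta^\top B^{-1}\bar\zeta>y$ and $x^\top(B-M)x\le2L$. (When $L=0$, we have $x=0$.)

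For the design of Lemma 6.1, $Z_n^\top V_n^{-1}Z_n=\zeta^\top B^{-1}\zeta$. For large $D$, this exceeds $Dy$ on the event (6.1), which has probability at least $(1-o(1))e^{-LD}$. Finally, taking traces gives $b_D=b-(b-a')/D$. □

### 6.3. Proof of Theorem 3.2

Choose $y$ with $\max(1,K\Psi_\rho(L))<y<\Psi_\rho(L)$, and let $p=\lceil e^{LD}\rceil$. Split $\mathbb R^{pD}$ into $p$ blocks of $D$ coordinates. For a design in $\mathbb R^{pD}$, let $\chi_m^2$ be the statistic $Z^\top V^{-1}Z$ computed from block $m$ alone.

**Claim 3.** *There are $\rho'<\rho$ and $N$ such that, for large $D$, some Gaussian design in $\mathbb R^{pD}$ of length $T=1+p(N+1)D$ satisfies*

$$\mathbb EV_T=I,\qquad(1-\rho')I\preceq V_T\preceq(1+\rho')I,\qquad\mathbb P\big(\max_m\chi_m^2>Dy\big)>1/6 .$$

*Proof.* Multiply the design of Proposition 4.3 (ii) by $\sqrt{2/(a'+b)}$, which leaves $Z^\top V^{-1}Z$ unchanged. With $\rho'=(b-a')/(b+a')<\rho$, its Gram matrix now has spectrum in $[1-\rho',1+\rho']$ and mean $\beta_DI$, where $\beta_D\to1+\rho'$. For large $D$, the number $\pi=\rho'/(\beta_D-1+\rho')$ lies in $[1/2,1)$.

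Take $v_1=0$ and use the first error as a coin. With probability $\pi$, run $p$ independent copies of the rescaled design in succession, one in each block. Otherwise, run a deterministic design of the same length with Gram matrix $(1-\rho')I$. The choice of $\pi$ gives $\mathbb EV_T=I$. The probability in the claim is at least $\frac12(1-e^{-1/2})>1/6$. □

We now simulate this design by an autoregression with $n=2T$. The errors $\xi_j=\varepsilon_{2j-1}$ play the role of the errors of Claim 3, and the even times store the past.

Let $R$ be a positive integer. Partition $\mathbb R$ into the dyadic intervals of length $2^{-R}$ contained in $[-R,R)$ and two half-lines. Let $\langle x\rangle$ be the cell containing $x$. To the words $\omega$ of at most $T$ cells, assign distinct positive multiples $c(\omega)$ of $3R$, and let $I_\omega=[c(\omega)-R,c(\omega)+R]$. For a word $\omega$ of length $j<T$, put

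$$v(\omega)=\mathbb E\big[v_{j+1}\mid\langle\xi_1\rangle\cdots\langle\xi_j\rangle=\omega\big].$$

For such words, define

$$f(x_1,x_2)=c(\omega\langle x_1\rangle)\ \text{ on }[-R,R]\times I_\omega,\qquad\Phi(x_1,x_2)=v(\omega)\ \text{ on }I_\omega\times[-R,R],$$

and let $f$ and $\Phi$ vanish elsewhere. Take $A=[2R,\max c+R]\times[-R,R]$. Then $f$ is bounded and vanishes on $A$, while $\Phi$ vanishes outside $A$. Let $S_m$ be the span of the $m$-th block of coordinates of $\Phi$.

Start the autoregression from $X_{-1}=0$ and $X_0=c(\emptyset)$. On the event $\{\max_{i\le n}|\varepsilon_i|\le R\}$, induction on $j$ gives $X_{2j-1}=\xi_j$ and $X_{2j}\in I_{\langle\xi_1\rangle\cdots\langle\xi_j\rangle}$. On this event, therefore,

$$\Phi(\vec X_{2j-1})=v(\langle\xi_1\rangle\cdots\langle\xi_{j-1}\rangle),\qquad\Phi(\vec X_{2j})=0 .$$

Keep $D$ and $n$ fixed and let $R\to\infty$. By martingale convergence, almost surely,

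$$\hat V=\sum_{i\le n}\Phi(\vec X_i)\Phi(\vec X_i)^\top\to V_T,\qquad\sum_{i\le n}\varepsilon_i\Phi(\vec X_i)\to Z_T .$$

Since $\Phi$ is bounded uniformly in $R$, we also have $\mathbb E\hat V\to I$. In particular, $\dim S_m=D$ for large $R$. The event $\Omega_n$ contains $\{a\,\mathbb E\hat V\preceq\hat V\preceq b\,\mathbb E\hat V\}$, and $\rho'<\rho$, so $\mathbb P(\Omega_n)\to1$.

Since $f_A=0$, we have $\gamma_n(\hat f_m)=\gamma_n(0)-\|\hat f_m\|_n^2$, and $n\|\hat f_m\|_n^2\to\chi_m^2$ almost surely. If $\max_mn\|\hat f_m\|_n^2>Dy$, the criterion selects a model attaining this maximum, because $y>K\Psi_\rho(L)$. Then $\|\tilde f\|_n^2>D/n$. By Claim 3, any large enough $R$ gives the theorem. □

### 6.4. Proof of Corollary 3.3

Let $J_*=\min_\tau J(0,\tau)$. We saw in Claim 2 that $J_*\ge\Psi_\rho(0)$. With $\ell=0$, the construction of Section 6.2 applies to every $y<J_*$ and gives $Z_n^\top V_n^{-1}Z_n>Dy$ with probability tending to one. By Proposition 4.3 (i), $y\le\Psi_\rho(L)$ for all $L>0$. Hence $\Psi_\rho(0)=J_*$.

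The change of variable $u=bx$ gives

$$J(0,\tau)=1+\int_0^1\Big(\frac{\tau x}{1-x}+\frac{1-\tau}{\kappa-1}\Big)^{-1}dx ,$$

which is convex in $\tau$. Setting $1/\tau=1+(\kappa-1)\lambda$ and integrating gives the first formula in (3.3).

For $\rho=1/2$, $\theta=0$ and $\tau=1/3$, we have $wh=2(b-u)$. The first two integrals in (6.3) are then $2b^2$ and $4b^3/3$, and both equal $9/2$. So $\tau=1/3$ is the minimizer, and

$$J_*=1+\int_0^13(1-x)\,dx=\frac52 .$$

For (i), choose $L>0$ with $\Psi_\rho(L)<c$ and apply Theorem 3.1 with $L_m=L$, noting that $\Sigma_n\le(1-e^{-L})^{-1}$. For (ii), apply Theorem 3.2 with $L=0$: the risk is at least $1/(6C_0)$. □

## 7. Proof of Theorem 4.2

Let $\varphi\in\mathcal L_r$. Apply Theorem 4.1 to $\varphi+\delta$ and let $\delta$ decrease to $0$. By monotone convergence, $\frac2D\ln\mathcal E_D\le\int_0^bdu/(u+\varphi(u))$ for every $D$.

The lower bound uses the following lemma, stated in the notation of Section 6.1. Its proof is a Hahn–Banach argument in the manner of Strassen [13]. A related link between operator monotone functions and ordered pairs of matrices appears in Sparr's proof of Löwner's theorem [12].

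**Lemma 7.1.** *Let $w\in(0,\infty)^N$ and $\delta>0$. There are $\varphi\in\mathcal L_r$, an integer $q\ge0$, a vector $x\in\mathbb R^{N+q}$ whose first $N$ coordinates are $w$, and a matrix $B\succeq M$ with $\operatorname{sp}B\subset\Gamma$, such that*

$$x^\top r(B)x\le\sum_{j\le N}\varphi(u_j)w_j^2+\delta .$$

*Proof.* Let $\mathcal W$ be the space of finitely supported signed measures on $[0,b]$ and $\mathcal W_+$ its positive cone. Write $|\alpha|$ for the mass of $\alpha\in\mathcal W_+$. For $0\preceq P\preceq bI$, the spectral measure $\sigma_{P,x}\in\mathcal W_+$ is defined by $\int F\,d\sigma_{P,x}=x^\top F(P)x$.

Write $\alpha\prec\beta$ if $\alpha=\sigma_{P,x}$ and $\beta=\sigma_{Q,x}$ for some $x$ and some $0\preceq P\preceq Q\preceq bI$. This relation is reflexive. It is stable under nonnegative multiples and, by taking direct sums, under addition. It also satisfies $|\alpha|\delta_0\prec\alpha\prec|\alpha|\delta_b$.

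*The relation is transitive.* Suppose that $P\preceq Q$, $\tilde Q\preceq R$ and $\sigma_{Q,x}=\sigma_{\tilde Q,\tilde x}$. The cyclic subspaces of $(Q,x)$ and $(\tilde Q,\tilde x)$ can be identified with one space $E_0$, in such a way that $x=\tilde x\in E_0$, $Q=Q_0\oplus Q_1$ on $E_0\oplus E_1$, and $\tilde Q=Q_0\oplus Q_2$ on $E_0\oplus E_2$. Then, on $E_0\oplus E_1\oplus E_2$,

$$P\oplus Q_2\preceq Q_0\oplus Q_1\oplus Q_2\preceq R\oplus Q_1 ,$$

and the outer matrices have spectral measures $\sigma_{P,x}$ and $\sigma_{R,\tilde x}$ at $x$.

*Construction of $\varphi$.* Consider the convex cone $\mathcal C=\{\eta+\beta_2-\beta_1:\eta\in\mathcal W_+,\ \beta_1\prec\beta_2\}$. For $\sigma\in\mathcal W$, put

$$\Lambda(\sigma)=\inf\Big\{\int r\,d\nu:\ \nu\in\mathcal W_+\text{ carried by }\Gamma,\ \nu-\sigma\in\mathcal C\Big\}.$$

The choice $\nu=|\sigma_+|\delta_b$ shows that $\Lambda$ is finite. It is nonnegative and sublinear, and it vanishes on $-\mathcal C$.

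Let $\alpha=\sum_jw_j^2\delta_{u_j}$. By the Hahn–Banach theorem, some linear form on $\mathcal W$ is dominated by $\Lambda$ and equals $\Lambda$ at $\alpha$. Write it as $\sigma\mapsto\int\varphi\,d\sigma$. This form is nonnegative on $\mathcal C$, so $\varphi$ is nonnegative and operator monotone. For $u\in\Gamma$, we have $\varphi(u)\le\Lambda(\delta_u)\le r(u)$. Thus $\varphi\in\mathcal L_r$ and $\Lambda(\alpha)=\sum_j\varphi(u_j)w_j^2$.

*Construction of $B$.* Choose $\nu\in\mathcal W_+$ carried by $\Gamma$, with $\int r\,d\nu\le\Lambda(\alpha)+\delta/2$ and $\nu-\alpha=\eta+\beta_2-\beta_1\in\mathcal C$. Then $\alpha+\eta+\beta_1\prec\nu+\beta_1$. By induction and transitivity,

$$l(\alpha+\eta)+\beta_1\prec l\nu+\beta_1\quad\text{for all integers } l\ge1 .$$

Dividing by $l$ and setting $c=|\eta|+|\beta_1|/l$, we get

$$\alpha+c\,\delta_0\ \prec\ \nu+l^{-1}|\beta_1|\delta_b .$$

For large $l$, the integral of $r$ against the right-hand side is at most $\Lambda(\alpha)+\delta$. Let $P\preceq Q$ and $x$ realize this relation.

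Replace $P$ by $0$ on the orthogonal complement of the cyclic subspace of $(P,x)$. Replace $Q$ by $bI$ on the orthogonal complement of the cyclic subspace of $(Q,x)$. This preserves the order and both spectral measures. Now $B=Q$ has its spectrum in $\Gamma$. The nonzero eigenvalues of $P$ are $u_1,\dots,u_N$, and they are simple. In a suitable orthonormal basis, $P=M$ and the first $N$ coordinates of $x$ are $w$. □

Apply Lemma 6.1 to these $B$ and $x$. The spectrum of $V_n$ lies in $\Gamma$, and

$$Z_n^\top(V_n+r(V_n))^{-1}Z_n=\zeta^\top(B+r(B))^{-1}\zeta\ge2\sqrt D\,x^\top\zeta-D\,x^\top(B+r(B))x .$$

Let $\mathcal E_*=\liminf_D\frac2D\ln\mathcal E_D$. Restricting the expectation to the event (6.1), we obtain

$$\begin{aligned}\mathcal E_*&\ge2x^\top\big(e+(B-M)x\big)-x^\top(B+r(B))x-x^\top(B-M)x\\&=2x^\top e-x^\top Mx-x^\top r(B)x .\end{aligned}$$

Since $\delta$ and $w$ are arbitrary, Lemma 7.1 yields

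$$\mathcal E_*\ge\sup_{w\in(0,\infty)^N}\ \inf_{\varphi\in\mathcal L_r}\ \sum_{j\le N}\Big[2\sqrt{b/N}\,w_j-(u_j+\varphi(u_j))w_j^2\Big].$$

The set $\mathcal L_r$ is convex and closed under pointwise limits. Its elements are nondecreasing with values in $[0,r(b)]$. By Helly's theorem, it is sequentially compact for pointwise convergence. So the vectors $(\varphi(u_j))_{j\le N}$ form a compact convex set.

The sum above is affine in this vector and concave in $w$, and the minimax theorem allows us to exchange the supremum and the infimum. Hence, for some $\varphi^{(N)}\in\mathcal L_r$,

$$\mathcal E_*\ge\frac bN\sum_{j\le N}\frac1{u_j+\varphi^{(N)}(u_j)}\ge\int_{b/N}^b\frac{du}{u+\varphi^{(N)}(u)} .$$

A subsequence of $(\varphi^{(N)})$ converges pointwise to some $\varphi\in\mathcal L_r$. Fatou's lemma then gives $\mathcal E_*\ge\int_0^bdu/(u+\varphi(u))$, which completes the proof. □
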